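\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A short proof of a corrected convergence rate in functional linear regression with partially observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the predictor in a functional linear model is seen only on a subinterval, the slope function can be estimated by predicting the missing part with ridge regression and then regressing on principal component scores. Wang, Lai, Jiang, Kong and Zhang stated a convergence rate for this estimator. Their theorem cannot be proved exactly as stated: we construct a model that meets all of its assumptions, in which the claimed rate stays bounded while the error diverges along a subsequence. One additional term, measuring the ridge bias, repairs the statement. We give a short self-contained proof of the repaired theorem, which needs no analysis of individual scores and removes two of the four original terms. If reconstruction is not exact, the original bound follows whenever the ridge parameter is at most of the order of the smallest retained eigenvalue. This condition cannot be relaxed by any diverging factor.
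\end{abstract}

{\bf Keywords:} Functional linear model; Partially observed functional data; Principal components; Ridge reconstruction; Convergence rate.

\section{Introduction}

The functional linear model relates a scalar response to a random curve through an unknown slope function. A standard estimator of the slope uses functional principal component analysis (FPCA). Its theory is developed in \cite{cardot} and \cite{hall} for complete curves, and recent results for discretely observed curves can be found in \cite{yan}.

For partially observed curves, whole segments are missing and the principal component scores cannot be computed. Kraus \cite{kraus} predicts scores and missing segments by ridge regression. Optimal linear reconstruction is studied in \cite{kneip} and \cite{ks}, and \cite{crambes} studies prediction error in a regression on reconstructed curves with missing responses. The work closest to ours is that of Wang, Lai, Jiang, Kong and Zhang \cite{wang}, who regress the response on the scores of \cite{kraus}. Their main result, Theorem 3.1 of the arXiv version, bounds the $L^2$ error of the slope estimator when there is no measurement error. We know of no other proof of that result and of no earlier correction.

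The argument in \cite{wang} treats one score at a time. It passes through three intermediate approximations of each score, splits one of the differences into four further terms, and controls every estimated eigenfunction. The resulting bound is then transferred to the slope without accounting for the division by small eigenvalues. We work with whole completed curves. The ridge equation says that a completed curve is uncorrelated with its reconstruction error, up to the size of the ridge parameter. That error therefore acts as extra noise in the response, and a single least squares inequality finishes the proof. The underlying principle is the one behind Berkson errors and regression calibration (\cite{berkson}, \cite{carroll}).

We obtain three results. First, we prove a corrected rate, in which the irreducible reconstruction error does not appear. Second, we deduce the bound of \cite{wang} under explicit conditions on the ridge parameter. Third, we show that without some extra condition that bound is false, so that no proof of the unmodified statement exists.

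Section 2 sets up the model. Section 3.1 describes the estimator and states the rate, and Section 3.2 gives the counterexample. Section 4 contains a discussion, and the Appendix contains all proofs.

\section{Functional Linear Model}

Let $\mathcal T=[0,1]$ and
\begin{equation}\label{model}
Y_i=\alpha+\int_{\mathcal T}\gamma(t)X_i(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $\E\epsilon_i=0$ and $\E\epsilon_i^2<\infty$. The curve $X_i$ is a copy of a process $X$. It is observed on a random closed interval $O_i$ and is missing on $M_i=\mathcal T\setminus O_i$. The triples $(X_i,O_i,\epsilon_i)$ are i.i.d., with independent components.

The process $X$ has mean $\mu$ and continuous covariance function $c$. Its covariance operator $C$ has eigenvalues $\lambda_1>\lambda_2>\cdots>0$ and orthonormal eigenfunctions $\phi_j$, and $\gamma=\sum_j\gamma_j\phi_j$. Put $\delta_j=\min\{\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1}\}$, with $\lambda_0=\infty$.

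We use $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. We write $(f\otimes g)h=\langle g,h\rangle f$, and $\preceq$ is the order of quadratic forms. For an integral operator $D$, the operator $D_{MO}:L^2(O)\to L^2(M)$ is obtained by restricting the kernel to $M\times O$. Functions on a subset of $\mathcal T$ are extended by zero.

\section{Estimation Method}

\subsection{The Estimator and Its Rate of Convergence}

Let $W_i(s,t)$ be the indicator that $s,t\in O_i$, and let $w_i=W_i/\sum_kW_k$. Given deterministic sequences $m\to\infty$ and $\rho>0$, the estimator is computed in four steps.

Step 1: Put $\hat\mu(t)=\sum_iw_i(t,t)X_i(t)$ and
\[
\hat c(s,t)=\sum_iw_i(s,t)\{X_i(s)-\hat\mu(s)\}\{X_i(t)-\hat\mu(t)\}.
\]

Step 2: Find the $m$ leading eigenpairs $(\hat\lambda_j,\hat\phi_j)$ of the operator $\hat C$ with kernel $\hat c$. Let $\hat H$ be the span of $\hat\phi_1,\dots,\hat\phi_m$.

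Step 3: Complete the centered curves by setting
\[
\hat X_i=X_i-\hat\mu\ \text{ on }O_i,\qquad
\hat X_i=\hat C_{M_iO_i}(\hat C_{O_iO_i}+\rho I)^{-1}(X_i-\hat\mu)_{O_i}\ \text{ on }M_i.
\]

Step 4: Regress $Y_i-\bar Y$ on the scores $\langle\hat X_i,\hat\phi_j\rangle$, $j\le m$, by least squares. With the resulting coefficients $\hat\gamma_j$, put $\hat\gamma=\sum_{j\le m}\hat\gamma_j\hat\phi_j$.

These scores are the $\hat U^{\rm NME}_{ij}$ of \cite{wang}, and $\hat\gamma$ is the estimator called $\hat\gamma^{\rm NME}$ there. With
\[
\hat S=n^{-1}\sum_i\hat X_i\otimes\hat X_i,\qquad \hat g=n^{-1}\sum_i(Y_i-\bar Y)\hat X_i,
\]
the normal equations read
\begin{equation}\label{normal}
\hat\gamma\in\hat H,\qquad \hat S\hat\gamma-\hat g\perp\hat H.
\end{equation}

In our notation, the assumptions of \cite{wang} are the following.

(A1) $\sup_t\Pp\{n^{-1}\sum_iW_i(t,t)\le p'\}=O(n^{-2})$ for some $p'>0$.

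(A2) $\sup_{s,t}\Pp\{n^{-1}\sum_iW_i(s,t)\le p\}=O(n^{-2})$ for some $p>0$.

(A3) $\E\|X-\mu\|^4<\infty$.

(A4) $m/n\to0$, $\iota_n:=n^{-1}\sum_{j\le m}\delta_j^{-2}\to0$ and $n\lambda_m^2\to\infty$.

(A5) $\rho\to0$, $n\rho^3\to0$ and $n\rho^2/m\to\infty$.

(A6) $\sum_j\gamma_j^2<\infty$.

(A7) $C_{M_iO_i}=A_iC_{O_iO_i}$, where $\|A_i\|_{\HS}$ is bounded by a constant.

In \cite{wang}, (A7) is written as the convergence of a double series for $\|A_i\|_{\HS}^2$, whose sum is treated as a constant in the proof. We have made this uniformity explicit; Theorem \ref{main} below does not depend on it. Since $O_i$ is an interval, $W_i(0,1)=1$ means that $X_i$ is fully observed. Thus (A2) implies that more than $pn$ curves are complete, with probability tending to one.

Let $\theta_n=\sum_{j\ge m}\gamma_j^2$. Let $V_{ij}=\langle\phi_{jM_i},(C_{M_iM_i}-A_iC_{O_iM_i})\phi_{jM_i}\rangle$ be the error variance of the best linear prediction of the $j$th score, and let $\upsilon=\sum_{j\le m}\E V_{ij}$. Theorem 3.1 of \cite{wang} asserts that (A1)--(A7) imply
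\begin{equation}\label{claim}
\|\hat\gamma-\gamma\|^2=O_p(n^{-1}m\rho^{-2}+\iota_n+\theta_n+\upsilon).
\end{equation}
The index $i$ in $\upsilon$ is left free in \cite{wang}, and we have averaged over $O_i$. This choice matters only in case (a) of Corollary \ref{cor}.

To state the corrected rate, put
\[
b_i=1+\|C_{M_iO_i}(C_{O_iO_i}+\rho I)^{-1}\|,\qquad \kappa_n=\E b_1^4.
\]
Under (A7) we have $b_i\le1+\|A_i\|$, so that $\kappa_n=O(1)$.

\begin{Theo}\label{main}
Assume (A2), (A3), (A6), $n\delta_m^2\to\infty$ and $n\rho^2\to\infty$. Then $\hat\gamma$ is well defined with probability tending to one, and
\[
\|\hat\gamma-\gamma\|^2=O_p\big(\kappa_n\rho^2\lambda_m^{-2}+n^{-1}\delta_m^{-2}+\theta_n\big).
\]
\end{Theo}

\begin{Cor}\label{cor}
Assume (A1)--(A7). Then
\begin{equation}\label{fixed}
\|\hat\gamma-\gamma\|^2=O_p(\rho^2\lambda_m^{-2}+\iota_n+\theta_n).
\end{equation}
In particular, \eqref{claim} holds once $\rho^2\lambda_m^{-2}$ is added to the rate. It holds unchanged in each of the following cases:

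(a) $\rho=O(\lambda_m)$, and $\E V_{1j}>0$ for some $j$;

(b) $n\rho^4=O(m\lambda_m^2)$;

(c) $n\rho^2=O(\lambda_m^2\sum_{j\le m}\delta_j^{-2})$.
\end{Cor}

The three terms in Theorem \ref{main} come from the ridge bias, the estimation of the principal subspace, and truncation. The absence of $\upsilon$ is a real gain. This quantity is nondecreasing in $m$, so \eqref{claim} says only that the error is $O_p(1)$, unless every score can be reconstructed exactly. The bound \eqref{fixed} gives consistency as soon as $\rho=o(\lambda_m)$.

\subsection{Necessity of a Condition on the Ridge Parameter}\label{sec:ex}

Assumptions (A4) and (A5) allow $\rho/\lambda_m$ to be unbounded, and the following model exploits this. Fix any sequence $\omega_n\to\infty$. Choose integers $n_1\ge10^5$ and $n_{k+1}\ge n_k^5$ such that $\omega_n\ge4\cdot10^{6k}$ for all $n\ge n_k$. Put $a_k=10^{-k}$ and $\rho_k=n_k^{-2/5}$. With $s_l(t)=2\sin(2\pi lt)$, the functions
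\[
\psi_{k1}=s_k1_{[0,1/2]},\qquad \psi_{k2}=s_{2k-1}1_{(1/2,1]},\qquad \psi_{k3}=s_{2k}1_{(1/2,1]},\qquad k\ge1,
\]
are continuous and form an orthonormal basis of $L^2(\mathcal T)$.

Let $\zeta_1,\zeta_2,\zeta_3$ be independent uniform signs. Independently of them, let $K$ equal $k\ge1$ with probability $\rho_k$, and $0$ with the remaining probability. Set $X=0$ if $K=0$, and otherwise
\begin{equation}\label{example}
X=\zeta_1\psi_{K1}+a_K(\zeta_1+\zeta_2)\psi_{K2}+a_K^3(\zeta_1+\zeta_3)\psi_{K3}.
\end{equation}
In \eqref{model}, take $\alpha=0$, $\gamma=\sum_ka_k\psi_{k2}$ and standard normal errors. Let $O_i$ be $[0,1]$ or $[0,1/2]$ with equal probabilities. Finally, take $\rho=n^{-2/5}$, and $m=3k$ for $n_k\le n<n_{k+1}$.

\begin{Theo}\label{counter}
This model satisfies (A1)--(A7), and has $\upsilon>0$ and $\rho\le\omega_n\lambda_m$ for $n\ge n_1$. The rate in \eqref{claim} is bounded, but $\|\hat\gamma-\gamma\|\to\infty$ in probability along $n=n_k$. The same divergence holds for $\check\gamma=\sum_{j\le m}\hat\lambda_j^{-1}\langle\hat g,\hat\phi_j\rangle\hat\phi_j$.
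\end{Theo}

Thus \eqref{claim} does not follow from (A1)--(A7), and the condition $\rho=O(\lambda_m)$ in Corollary \ref{cor}(a) cannot be weakened by a diverging factor, however slowly it grows. The treatment of the index $i$ in $\upsilon$ is immaterial here, because $\sum_jV_{ij}\le\operatorname{tr}C$ for every $i$. We include $\check\gamma$ because it is the expression analyzed in the appendix of \cite{wang}. It equals $\hat\gamma$ when all curves are complete, but not in general.

\section{Discussion}

The proof uses the complete curves to bound the design operator $\hat S$ from below. It uses the ridge equation to bound $\hat S$ from above and to show that $\gamma$ nearly solves the normal equations. The shape of $O_i$ serves only to guarantee complete curves. Theorem \ref{main} therefore also holds for general measurable observation sets with $\Pp(O_i=\mathcal T)>0$.

We do not claim that the rate is minimax, or that conditions (b) and (c) of Corollary \ref{cor} are sharp. The counterexample has a very lacunary spectrum and does not contradict the numerical findings of \cite{wang}. The second estimator of \cite{wang}, designed for curves with measurement error, is not considered here.

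\section*{Appendix}

We work under the hypotheses of Theorem \ref{main}. We condition on $O_1,\dots,O_n$ and assume that the number $n_0$ of complete curves exceeds $pn$. The $O_p$ bounds in Lemmas \ref{lin} and \ref{mom} are uniform over all such configurations. Write
\[
Z_i=X_i-\mu,\quad y_i=Y_i-\E Y_i,\quad d=\hat\mu-\mu,\quad \hat D=\hat C-C,\quad \beta=\Big(n^{-1}\sum_ib_i^4\Big)^{1/2}.
\]
Then $0\le w_i\le(pn)^{-1}$, $\E(y_iZ_i)=C\gamma$ and $1\le n^{-1}\sum_ib_i^2\le\beta$.

The first lemma recovers the root-$n$ rates of \cite[Proposition 1]{kraus} in our setting and adds a linear expansion.

\begin{Lem}\label{lin}
Let $\eta_i$ be the operator with kernel $w_i(s,t)\{Z_i(s)Z_i(t)-c(s,t)\}$, and let $L=\sum_i\eta_i$. Then
\[
\max_i\E\|\eta_i\|_{\HS}^2=O(n^{-2}),\qquad \|\hat D-L\|_{\HS}=O_p(n^{-1}),\qquad \|d\|+\|\hat D\|_{\HS}=O_p(n^{-1/2}).
\]
\end{Lem}

\textbf{Proof.} The first bound follows from (A3). Both $d$ and $L$ are sums of independent centered terms, so $\E\|d\|^2+\E\|L\|_{\HS}^2=O(n^{-1})$. With $u(s,t)=\sum_iw_i(s,t)Z_i(s)$, the kernel of $\hat D-L$ is
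\[
d(s)d(t)-u(s,t)d(t)-d(s)u(t,s).
\]
At fixed $(s,t)$, each product has the form $\{\sum_iv_iZ_i(s)\}\{\sum_iv_i'Z_i(t)\}$ with weights in $[0,(pn)^{-1}]$. By independence, its second moment is at most
\[
(pn)^{-4}\{n\E[Z_1(s)^2Z_1(t)^2]+3n^2c(s,s)c(t,t)\}.
\]
This integrates to $O(n^{-2})$ by (A3). \done

The second lemma deals with the use of the same sample for completion and for regression. Its proof is the double centering argument from the stability literature; see \cite[Lemma 2]{chen}. A leave-one-out step also appears in \cite{wang}.

\begin{Lem}\label{dec}
Let $(\eta_i,F_i,G_i)$, $i\le n$, be independent. Here $\eta_i$ is a random element of a separable Hilbert space with $\E\|\eta_i\|^2\le\tau^2$, and $F_i$ is a random map from that space to another separable Hilbert space. Suppose that for all $x,x'$,
\[
\E F_i(x)=0,\qquad \|F_i(x)\|\le G_i,\qquad \|F_i(x)-F_i(x')\|\le G_i\|x-x'\|/\rho.
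\]
If $L=\sum_i\eta_i$ and $\bar G^2=n^{-1}\sum_i\E G_i^2<\infty$, then
$\E\|n^{-1}\sum_iF_i(L)\|\le\bar G(n^{-1/2}+2\tau/\rho)$.
\end{Lem}

\textbf{Proof.} Put $f_i=F_i(L-\eta_i)$ and $q_i=\E(G_i\|\eta_i\|)/\rho$. Then $\E\|F_i(L)-f_i\|\le q_i$, and $n^{-1}\sum_iq_i\le\bar G\tau/\rho$ by Cauchy--Schwarz. For $k\ne i$, put $f_{ik}=F_i(L-\eta_i-\eta_k)$. Both $f_i$ and $f_{ik}$ have mean zero given all triples other than the $i$th, and $f_{ik}$ does not involve the $k$th triple. Hence
\[
\E\langle f_i,f_k\rangle=\E\langle f_i-f_{ik},f_k-f_{ki}\rangle
\le\rho^{-2}\E(G_i\|\eta_k\|\,G_k\|\eta_i\|)=q_iq_k.
\]
It follows that $\E\|n^{-1}\sum_if_i\|^2\le\bar G^2/n+(\bar G\tau/\rho)^2$, and the claim follows from the triangle inequality. \done

We now view completion as a function of the covariance error. For self-adjoint $D$ with $\|D\|_{\HS}\le\rho/2$, define
\[
R_i(D)=\{(C+D)_{O_iO_i}+\rho I\}^{-1},\quad B_i(D)=(C+D)_{M_iO_i}R_i(D),\quad J_i(D)f=f_{O_i}+B_i(D)f_{O_i}.
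\]
Then $\|R_i(D)\|\le2/\rho$, and multiplication on the right by $R_i(D)^{-1}$ verifies that
\begin{equation}\label{res}
B_i(D)-B_i(D')=\{(D-D')_{M_iO_i}-B_i(D')(D-D')_{O_iO_i}\}R_i(D).
\end{equation}
Using \eqref{res} first with $D'=0$ and then in general, we get
\begin{equation}\label{lip}
\|J_i(D)\|\le1+\|B_i(D)\|\le2b_i,\qquad \|J_i(D)-J_i(D')\|\le4b_i\|D-D'\|_{\HS}/\rho.
\end{equation}
Extend $B_i$ and $J_i$ to all self-adjoint Hilbert--Schmidt $D$ by first projecting $D$ onto the ball of radius $\rho/2$. The projection is $1$-Lipschitz, so \eqref{lip} persists. Write $\hat B_i=B_i(\hat D)$ and $\hat J_i=J_i(\hat D)$. By Lemma \ref{lin}, the event
\begin{equation}\label{event}
\|\hat D\|_{\HS}\le\tfrac12\min(\rho,\delta_m)
\end{equation}
has probability tending to one. On this event, $\hat X_i=\hat J_i(Z_i-d)$.

\begin{Lem}\label{mom}
In norm,
\[
\hat S=n^{-1}\sum_i\hat J_iC\hat J_i^*+O_p(\beta n^{-1/2}),\qquad
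\hat g=n^{-1}\sum_i\hat J_iC\gamma+O_p(\beta n^{-1/2}).
\]
\end{Lem}

\textbf{Proof.} By \eqref{lip}, Lemma \ref{dec} applies to the $\eta_i$ of Lemma \ref{lin} and
\begin{align*}
F_i(D)&=\big(J_i(D)(Z_i\otimes Z_i-C)J_i(D)^*,\ J_i(D)(y_iZ_i-C\gamma)\big),\\
G_i&=16b_i^2\big(\|Z_i\otimes Z_i-C\|_{\HS}+\|y_iZ_i-C\gamma\|\big),
\end{align*}
where the first component of $F_i$ carries the Hilbert--Schmidt norm. Here $\tau=O(n^{-1})$ and $\bar G=O(\beta)$. Replacing $L$ by $\hat D$ changes $n^{-1}\sum_iF_i$ by at most $\rho^{-1}\|\hat D-L\|_{\HS}\,n^{-1}\sum_iG_i=O_p(\beta/(n\rho))$. Since $1/(n\rho)=o(n^{-1/2})$, we obtain $n^{-1}\sum_iF_i(\hat D)=O_p(\beta n^{-1/2})$.

This is the assertion with $Z_i$ and $y_i$ in place of $Z_i-d$ and $y_i-\bar y$. On \eqref{event}, that replacement changes $\hat S$ and $\hat g$ by at most
\[
8(\|d\|+|\bar y|)\,n^{-1}\sum_ib_i^2(\|Z_i\|+|y_i|+\|d\|),
\]
which is also $O_p(\beta n^{-1/2})$. \done

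\textbf{Proof of Theorem \ref{main}.} We work on the event \eqref{event}. By the min--max principle,
\begin{equation}\label{weyl}
\hat\lambda_m\ge\lambda_m-\|\hat D\|>0,\qquad \hat C\preceq(\lambda_m-\delta_m/2)I\ \text{ on }\hat H^\perp.
\end{equation}

\emph{The ridge equation.} Since $\hat B_i(\hat C_{O_iO_i}+\rho I)=\hat C_{M_iO_i}$, every $f\in L^2(O_i)$ satisfies
\[
(I-\hat J_i)Cf=(C_{M_iO_i}-\hat B_iC_{O_iO_i})f=(\rho\hat B_i+\hat B_i\hat D_{O_iO_i}-\hat D_{M_iO_i})f.
\]
The right side has norm at most $3b_i\rho\|f\|$. The range of $\hat J_i^*$ lies in $L^2(O_i)$, so $T_i=(I-\hat J_i)C\hat J_i^*$ has norm at most $6b_i^2\rho$. Moreover,
\[
\hat J_iC-\hat J_iC\hat J_i^*=T_i^*,\qquad
C-\hat J_iC\hat J_i^*=(I-\hat J_i)C(I-\hat J_i)^*+T_i+T_i^*\succeq T_i+T_i^*.
\]
Average over $i$ and use Lemmas \ref{lin} and \ref{mom}. As $n^{-1/2}=o(\rho)$, there is a nonnegative $r=O_p(\beta\rho)$ with
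\begin{equation}\label{upper}
\|\hat g-\hat S\gamma\|\le r,\qquad \hat S\preceq\hat C+rI.
\end{equation}

\emph{The complete curves.} These contribute $(n_0/n)C+O_p(n^{-1/2})=(n_0/n)\hat C+O_p(n^{-1/2})$ to $\hat S$, by (A3) and Lemma \ref{lin}. The other curves contribute a nonnegative operator. Since $n\lambda_m^2\ge n\delta_m^2\to\infty$, it follows from \eqref{weyl} that, with probability tending to one,
\begin{equation}\label{lower}
\langle\hat Sf,f\rangle\ge\tfrac12p\lambda_m\|f\|^2\qquad\text{for all }f\in\hat H.
\end{equation}
In particular, \eqref{normal} has a unique solution.

\emph{Least squares.} Let $\hat Q$ be the projection onto $\hat H^\perp$. Write $\hat\gamma-\gamma=e-h$, with $e\in\hat H$ and $h=\hat Q\gamma$. By \eqref{normal}, \eqref{upper} and $\hat S\succeq0$,
\[
\langle\hat Se,e\rangle=\langle\hat g-\hat S\gamma,e\rangle+\langle\hat Sh,e\rangle
\le r\|e\|+\tfrac12\langle\hat Sh,h\rangle+\tfrac12\langle\hat Se,e\rangle.
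\]
Together with \eqref{weyl}--\eqref{lower}, this gives
\[
\tfrac12p\lambda_m\|e\|^2\le2r\|e\|+(\lambda_m+r)\|h\|^2.
\]
Divide by $\lambda_m$ and use $r\|h\|^2\le\|\gamma\|\,r\|h\|$. Young's inequality then yields
\begin{equation}\label{final}
\|\hat\gamma-\gamma\|^2=\|e\|^2+\|h\|^2\le K_0(r^2\lambda_m^{-2}+\|h\|^2),
\end{equation}
where $K_0$ depends only on $p$ and $\|\gamma\|$.

\emph{Truncation.} We bound $h$ by the argument of Davis and Kahan \cite{dk}. For $j\le m$ we have $(\lambda_jI-\hat C)\hat Q\phi_j=-\hat Q\hat D\phi_j$, so \eqref{weyl} gives $\|\hat Q\phi_j\|\le2\|\hat D\phi_j\|/\delta_m$. By Cauchy--Schwarz,
\[
\|h\|\le\sum_{j\le m}|\gamma_j|\,\|\hat Q\phi_j\|+\theta_n^{1/2}\le2\|\gamma\|\,\|\hat D\|_{\HS}/\delta_m+\theta_n^{1/2}.
\]
Thus \eqref{final} is $O_p(\beta^2\rho^2\lambda_m^{-2}+n^{-1}\delta_m^{-2}+\theta_n)$, uniformly over the configurations with $n_0>pn$. To remove the conditioning, note that $\Pp(n_0>pn)\to1$ by (A2), and that $\beta^2=O_p(\kappa_n)$ by Markov's inequality. \done

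\textbf{Proof of Corollary \ref{cor}.} We have $n^{-1}\delta_m^{-2}\le\iota_n\to0$ by (A4), $n\rho^2\to\infty$ by (A5), and $\kappa_n=O(1)$ by (A7). Hence Theorem \ref{main} gives \eqref{fixed}. In case (a), $\upsilon$ is eventually bounded away from zero, so $\rho^2\lambda_m^{-2}=O(\upsilon)$. Conditions (b) and (c) say that $\rho^2\lambda_m^{-2}$ is $O(n^{-1}m\rho^{-2})$ and $O(\iota_n)$, respectively. \done

\textbf{Proof of Theorem \ref{counter}.} Probabilities are now unconditional. Call the span of $\psi_{k1},\psi_{k2},\psi_{k3}$ the $k$th block, and denote components in it by a superscript $(k)$.

\emph{The assumptions.} Hoeffding's inequality gives (A1) and (A2) with $p=p'=1/4$. The process $X$ is bounded and centered, and (A3) and (A6) are clear. By \eqref{example}, $C$ is block diagonal, with
\[
C^{(k)}=\rho_k\Gamma_k\Sigma\Gamma_k,\qquad \Gamma_k=\operatorname{diag}(1,a_k,a_k^3),\qquad
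\Sigma=\begin{pmatrix}1&1&1\\1&2&1\\1&1&2\end{pmatrix}.
\]
Its kernel is continuous because $\sum_k\rho_k<\infty$. The eigenvalues $1$ and $2\pm\sqrt3$ of $\Sigma$ lie in $[1/4,4]$. In the list
\[
\rho_1,\ \rho_1a_1^2,\ \rho_1a_1^6,\ \rho_2,\ \rho_2a_2^2,\ \rho_2a_2^6,\ \dots,
\]
each term is at least $100$ times the next, since $\rho_{k+1}/\rho_k\le\rho_k^4\le10^{-8\cdot5^{k-1}}\le a_k^6/100$. By the min--max principle, $\lambda_j$ is within a factor $4$ of the $j$th term. Hence $\lambda_{j+1}\le\lambda_j/6$ and $\sum_{j\le m}\delta_j^{-2}=O(\lambda_m^{-2})$.

For $n_k\le n<n_{k+1}$, using $n_k\ge10^{5^k}$, we have
\[
n\lambda_m^2\ge n_k^{1/5}a_k^{12}/16\to\infty,\qquad m=O(\log n),\qquad \rho/\lambda_m\le4a_k^{-6}\le\omega_n.
\]
Since $\rho=n^{-2/5}$, (A4) and (A5) follow. For an incomplete curve, $A_i\psi_{k1}=a_k\psi_{k2}+a_k^3\psi_{k3}$, which gives (A7). The reconstruction error in the first block is nonzero, so $0<\upsilon\le\operatorname{tr}C$. The other three terms in \eqref{claim} tend to zero.

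\emph{Reduction to one block.} Let $n=n_k$, so that $\rho=\rho_k$, and let $H_k$ be the sum of the first $k$ blocks. All $X_i$ lie in $H_k$, except with probability at most $n_k\sum_{l>k}\rho_l\le2/n_k$. The space $H_k$ is invariant under restriction to either half of $\mathcal T$, and the weights $w_i$ are constant on each product of two halves. Hence $\hat\mu$ and the range of $\hat C$ then lie in $H_k$. As $\dim H_k=m$ and $\hat\lambda_m>0$ on \eqref{event}, we have $\hat H=H_k$ with probability tending to one.

By \eqref{res} with $D=0$ and $D'=\hat D$, we have $\|\{\hat J_i-J_i(0)\}C\|=O(\|\hat D\|)$ on \eqref{event}, because $\|R_i(0)C_{O_iO_i}\|\le1$ and $\|R_i(0)C_{O_iM_i}\|\le\|A_i\|$. Also $n_0/n=1/2+O_p(n^{-1/2})$. Let $J$ be the common value of $J_i(0)$ for the incomplete curves. Lemma \ref{mom} now gives
\[
\|\hat S-S\|+\|\hat g-g\|=O_p(n^{-1/2}),\qquad S=\tfrac12(C+JCJ^*),\quad g=\tfrac12(C+JC)\gamma.
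\]
The operator $S$ is block diagonal, and $S^{(k)}\succeq(\lambda_m/2)I$. Projecting \eqref{normal} onto the $k$th block and using $n\lambda_m^2\to\infty$, we find
\begin{equation}\label{block}
\hat\gamma^{(k)}=(S^{(k)})^{-1}g^{(k)}+o_p(1)(1+\|\hat\gamma\|).
\end{equation}

\emph{Solution in that block.} Since $C_{O_iO_i}\psi_{k1}=\rho\psi_{k1}$ for an incomplete curve, the ridge halves the prediction in block $k$. On $\{K=k\}$, therefore, $JX$ has coordinates $\zeta_1\Gamma_k(1,\tfrac12,\tfrac12)^T$, while $\langle\gamma,X\rangle=a_k^2(\zeta_1+\zeta_2)$. Consequently
\[
S^{(k)}=\frac{\rho_k}{8}\,\Gamma_k\begin{pmatrix}8&6&6\\6&9&5\\6&5&9\end{pmatrix}\Gamma_k,\qquad
g^{(k)}=\frac{\rho_ka_k^2}{8}\,\Gamma_k\begin{pmatrix}8\\10\\6\end{pmatrix},
\]
and $(S^{(k)})^{-1}g^{(k)}=a_k^2\Gamma_k^{-1}(4,9,-1)^T/10$. The last coordinate of this vector is $-1/(10a_k)=-10^{k-1}$. By \eqref{block},
\[
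\{1+o_p(1)\}(1+\|\hat\gamma\|)\ge10^{k-1},
\]
so $\|\hat\gamma-\gamma\|\to\infty$ in probability.

Finally, $\check\gamma$ solves \eqref{normal} with $\hat C$ in place of $\hat S$. Thus \eqref{block} holds for $\check\gamma$ with $C^{(k)}$ in place of $S^{(k)}$. The vector $(C^{(k)})^{-1}g^{(k)}=a_k^2\Gamma_k^{-1}(4,1,-1)^T/4$ has last coordinate $-10^k/4$, and the same conclusion follows. \done

\end{document}
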